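# On the convergence of the single-loop maximal correlation algorithm when the sum of the subspaces is not closed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single-loop algorithm of Breiman and Friedman (1985) without requiring the sum of the $k$ predictor subspaces to be closed. We assume compactness, that every maximally correlated response can be completed to a solution, and that the criterion starts below the level of the second distinct eigenvalue. If $k\le 4$, the iterates then converge in norm to a solution. For every $k\ge 5$ there is an example, satisfying the same assumptions, in which the response has a whole circle of limit points. Under these assumptions Ritov's symmetrized algorithm, with constant relaxation, converges for every $k$.

## 1. Introduction.

Fix closed subspaces $S_0,\dots,S_k$ of a real Hilbert space $H$, with orthogonal projections $P_0,\dots,P_k$. The maximal correlation problem of Breiman and Friedman (1985) is

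$$\text{minimize } \|s_0+\dots+s_k\|^2 \text{ over } s_i\in S_i,\ \|s_0\|=1. \tag{1.1}$$

In statistics, $S_0$ consists of the centered functions of a response and $S_i$ of those of the $i$-th predictor.

Put $u_n=\sum_{i\ge1}s_i^{(n)}$. Their single-loop algorithm is

$$s_0^{(n)}=-P_0u_{n-1}/\rho_n,\qquad \rho_n=\|P_0u_{n-1}\|, \tag{1.2}$$

$$s_i^{(n)}=-P_i\Big(\sum_{l<i}s_l^{(n)}+\sum_{l>i}s_l^{(n-1)}\Big),\qquad i=1,\dots,k. \tag{1.3}$$

We call it the *cyclic* algorithm. The sweep (1.3) multiplies the residual by $T=(I-P_k)\cdots(I-P_1)$. A *standard start* is the result of one sweep applied to $(s_0,0,\dots,0)$, with $\|s_0\|=1$.

Ritov (1987) also considered a *symmetrized* algorithm. It sweeps in the order $1,\dots,k,\dots,1$ and then averages the new and old $(s_1,\dots,s_k)$ with weights $\alpha$ and $1-\alpha$. We keep $\alpha\in(0,1]$ fixed.

Ritov proved exponential convergence of both algorithms, for all $k$, under compactness and an angle condition. He uses the latter to obtain $\|T\|<1$ on $S=S_1+\dots+S_k$, which is equivalent to $S$ being closed (Bauschke, Borwein and Lewis, 1997). But (1.1) can have solutions when $S$ is not closed. Is it enough, for convergence, that the solutions exist?

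The linear theory suggests that it is. The powers of $T$ always converge strongly (Halperin, 1962), and the series of their increments converges unconditionally (Badea and Seifert, 2016). For $x\in S$ one has $\|T^nx\|^2=O(1/n)$ for every $k$ (Reich and Zalas, 2023). Moreover, if (1.3) is iterated to its limit before each normalization, one gets the power method, which converges. Alternating projections with a continuum of limit points are known for specially built nonconvex sets (Bauschke and Noll, 2013), but here the only nonconvex set is a sphere.

We show that, under compactness and for runs that get below the level of the second distinct eigenvalue, the answer for the cyclic algorithm is yes if $k\le4$ and no if $k\ge5$. For the symmetrized algorithm it is yes for all $k$.

The threshold arises as follows. On slowly decaying directions, a cyclic sweep is governed by a form whose values lie in a sector of half-angle $\pi/2-\pi/k$. The normalization turns the area swept by an associated curve into a rotation of $s_0^{(n)}$. This area is finite when the half-angle is at most $\pi/4$, and can be infinite otherwise.

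## 2. Preliminaries.

Let $P$ be the projection on the closure of $S$, and let $Q=P_0P:S_0\to S_0$. Put $\sigma_0=\|Q\|$ and $E=\ker(\sigma_0I-Q)$. Let $\sigma_1$ be the norm of $Q$ on $S_0\ominus E$, with $\sigma_1=0$ if $E=S_0$. Our assumptions are:

**A1:** $Q$ is compact and $\sigma_0>0$.

**A2′:** $PE\subset S$.

A1 is Ritov's first assumption, and gives $\dim E<\infty$ and $\sigma_1<\sigma_0$. A2′ says that each unit vector of $E$ is the first component of a solution of (1.1). It is automatic when $S$ is closed. We write $c_n=\|s_0^{(n)}+u_n\|^2$ and always take $\|s_0^{(0)}\|=1$. Constants $C$ may depend on the subspaces and on the run.

Let $\mathbb H=S_0\times\dots\times S_k$, and regard $S_0$ as its first factor. Let $\Pi$ and $\Pi_\perp$ be the projections of $\mathbb H$ on $E$ and on $S_0\ominus E$. Define a self-adjoint $G\ge0$ on $\mathbb H$ by

$$\langle Gs,s\rangle=\Big\|\sum_0^k s_i\Big\|^2-(1-\sigma_0)\|s_0\|^2=\Big\|Ps_0+\sum_1^ks_i\Big\|^2+\langle(\sigma_0I-Q)s_0,s_0\rangle. \tag{2.1}$$

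The minimum in (1.1) is $c_*=1-\sigma_0$, and the solutions are the elements of $\ker G$ with $\|s_0\|=1$. By A2′ there is a linear map $\mathcal E:E\to\ker G$ with $(\mathcal Ee)_0=e$. Also

$$\|\Pi_\perp s\|\le C\|G^{1/2}s\|. \tag{2.2}$$

The blocks of $G$ are $G_{il}=P_i|_{S_l}$, except that $G_{00}=\sigma_0I$. For the cyclic algorithm let $M$ be the lower block triangle of $G$, diagonal included. Let $M_1$ and $G_1$ be the corners with indices $\ge1$. For the symmetrized algorithm define $M$ by replacing the corner $M_1$ with $\alpha^{-1}M_1M_1^*$.

Write $\theta_n=s_0^{(n)}$ and $\delta_n=\sigma_0-\rho_n$, and let $\Delta$ denote the backward difference in $n$.

**Proposition 1.** *Assume A1, A2′ and $c_0<1-\sigma_1$. Then both algorithms are well defined, and:*

*i) $M+M^*-G\ge C^{-1}I$, and*

$$M\Delta s^{(n)}+Gs^{(n-1)}=\delta_n\theta_n. \tag{2.3}$$

*ii) $C^{-1}\|\Delta s^{(n)}\|^2\le c_{n-1}-c_n\le C\|\Delta s^{(n)}\|^2$.*

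*iii) $\Pi_\perp\theta_n\to0$ and $\sum\delta_n^2<\infty$.*

**Proof.**

i) In the cyclic case, (2.3) restates (1.2) and (1.3), and $D=M+M^*-G$ equals $\sigma_0I\oplus I$. Following a forward sweep by a backward one replaces $M_1^{-1}$ with
$$M_1^{-1}+M_1^{*-1}-M_1^{*-1}G_1M_1^{-1}=(M_1M_1^*)^{-1}.$$
This gives (2.3) in the symmetrized case. There $D=\sigma_0I\oplus(2\alpha^{-1}M_1M_1^*-G_1)$. It is bounded below because $M_1$ is invertible and $M_1M_1^*-G_1=(M_1-I)(M_1-I)^*$.

ii) Since $2\langle\theta_n,\Delta\theta_n\rangle=\|\Delta\theta_n\|^2$, (2.3) gives
$$c_{n-1}-c_n=\langle D\Delta s^{(n)},\Delta s^{(n)}\rangle-\delta_n\|\Delta\theta_n\|^2.$$
The total coefficient of $\|\Delta\theta_n\|^2$ is $\rho_n$. Inductively, $|1-\rho_{n+1}|\le\|\theta_n+P_0u_n\|\le c_n^{1/2}\le c_0^{1/2}<1$. This proves ii), and shows that (1.2) is always defined.

iii) By ii), $\sum\|\Delta s^{(n)}\|^2<\infty$. Hence $P_i(\theta_n+u_n)\to0$ for $i\ge1$, by (2.3), and so $P(\theta_n+u_n)\to0$ weakly. As $P_0P$ is compact, $Q\theta_n-\rho_{n+1}\theta_{n+1}\to0$. Thus $\{\theta_n\}$ is relatively compact and its limit points are eigenvectors of $Q$. They lie in $E$, because $\langle Q\theta_n,\theta_n\rangle\ge1-c_n\ge1-c_0>\sigma_1$. Finally, applying $\mathcal E^*$ to (2.3) gives $\delta_n\Pi\theta_n=\mathcal E^*M\Delta s^{(n)}$. □

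## 3. Main result.

**Theorem.** *In i) and ii), assume A1, A2′ and $c_0<1-\sigma_1$.*

*i) For both algorithms and every $k$, we have $c_n-c_*=o(1/n)$. The sequence $s^{(n)}$ is relatively compact in $\mathbb H$, and its limit points solve (1.1).*

*ii) The sequence $s^{(n)}$ converges in norm if $k\le4$. It converges for every $k$ if the algorithm is symmetrized, or if $\dim E=1$.*

*iii) For every $k\ge5$ there are subspaces satisfying A1 and A2′, with $\dim S_0=2$, which have the following property. Every standard start has $c_0<1-\sigma_1$, and for the cyclic algorithm so started, every unit vector of $S_0$ is a limit point of $s_0^{(n)}$.*

Any run with $c_n\to c_*$ satisfies $c_n<1-\sigma_1$ eventually, and is therefore covered. We make no claim about other runs.

Lemmas 1–4 are preparatory, and Lemma 5 is the main estimate for the nonlinear iteration. Lemmas 6 and 7 give parts i) and ii). Lemmas 8–10 give part iii). Spaces are complexified when complex parameters occur, and $\mathrm i=\sqrt{-1}$.

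For the first lemma, let $G\ge0$ and $M$ be any bounded operators with $M+M^*-G\ge C^{-1}I$. Put
$$W(z)=(M+\tau G)^{-1},\qquad \tau=z/(1-z),\quad |z|<1.$$
Let $N_0$ be the whole space, and for $j\ge1$ let $N_j$ be the spectral subspace of $G$ for $[0,2^{-j}]$. Given a vector $a$, let $x_j$ be its Galerkin solution, that is, the element of $N_j$ with $Mx_j-a\perp N_j$. Put
$$d_j=x_j-x_{j+1},\qquad \beta_j=\sum_i2^{-|i-j|/2}\|d_i\|.$$
Then $d_j\in N_j$ and $Md_j\perp N_{j+1}$. Starred symbols denote the same objects for $M^*$ and a vector $b$.

**Lemma 1.**

*i) $\operatorname{Re}\langle Wa,a\rangle\ge C^{-1}\|Wa\|^2$, $\ \|W\|\le C$, $\ \|W'\|\le C|1-z|^{-1}$, and*
$$\|G^{1/2}W\|+\|WG^{1/2}\|\le C|1-z|^{1/2},\qquad \|G^{1/2}W'\|+\|W'G^{1/2}\|\le C|1-z|^{-1/2}.$$

*ii) The $x_j$ converge to a point of $\ker G$, so that $\beta_j\to0$. If $2^{-j}\le|1-z|<2^{1-j}$, then*
$$\|Wa-x_j\|+2^{-j}\|W'a\|\le C\beta_j,\qquad |\langle Wa-x_j,b\rangle|+2^{-j}|\langle W'a,b\rangle|\le C\beta_j\beta_j^*.$$

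**Proof.**

i) Since $\operatorname{Re}\tau>-1/2$, we have $\operatorname{Re}\langle(M+\tau G)x,x\rangle\ge C^{-1}\|x\|^2$. As $M$ is bounded and $|1-z|^{-1}\le1+|\tau|$, it follows that

$$\|x\|^2+|1-z|^{-1}\|G^{1/2}x\|^2\le C|\langle(M+\tau G)x,x\rangle|. \tag{3.1}$$

Taking $x=Wa$ and $x=WG^{1/2}a$ gives the bounds on $W$, and also $\|G^{1/2}WG^{1/2}\|\le C|1-z|$. For the derivative use $W'=-(1-z)^{-2}WGW$.

ii) Let $x_\infty$ be the Galerkin solution in $\ker G=\bigcap N_j$. By coercivity, $\|x_j-x_\infty\|$ is at most $C$ times the norm of the projection of $a-Mx_\infty$ on $N_j$. This tends to zero. From $x_j=x_\infty+\sum_{i\ge j}d_i$ and $a-Mx_j=\sum_{i<j}Md_i$ we get

$$\|G^{1/2}x_j\|\le C2^{-j/2}\beta_j,\qquad |\langle a-Mx_j,y\rangle|\le C2^{j/2}\beta_j\|G^{1/2}y\|\ \text{ for all } y. \tag{3.2}$$

The vector $y=Wa-x_j$ satisfies $(M+\tau G)y=a-Mx_j-\tau Gx_j$. So (3.1) and (3.2) give $\|y\|+2^{j/2}\|G^{1/2}y\|\le C\beta_j$. Hence $\|G^{1/2}Wa\|\le C2^{-j/2}\beta_j$, and likewise for $W^*b$. This yields both bounds on $W'$. The remaining bound follows from (3.2) and
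$$\langle y,b\rangle=\langle y,b-M^*x_j^*\rangle-\tau\langle GWa,x_j^*\rangle.\qquad\square$$

The next lemma is where the angle $\pi/4$ enters. Its first inequality is a form of quasi-orthogonality for Galerkin increments; compare Feischl (2022). The second bounds an area. The use of perturbation determinants for triangular operators comes from the theory of Volterra operators (Gohberg and Krein, 1970).

**Lemma 2.** *Let $M$ be a bounded operator with*

$$\operatorname{Re}\langle Mx,x\rangle\ge C^{-1}\|x\|^2,\qquad |\operatorname{Im}\langle Mx,x\rangle|\le\operatorname{Re}\langle Mx,x\rangle. \tag{3.3}$$

*Suppose $\langle Md_i,d_j\rangle=0$ for $1\le i<j\le n$, and put $x=\sum d_i$. Then, with $C$ depending only on $M$, we have $\sum\|d_i\|^4\le C\|x\|^4$, and for all $b,b'$,*
$$\Big|\sum_{i<j}\langle d_i,b\rangle\overline{\langle d_j,b'\rangle}\Big|\le C\|x\|^2\|b\|\|b'\|+\sum_i|\langle d_i,b\rangle\langle d_i,b'\rangle|.$$

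**Proof.** Discard the zero $d_i$. The others are linearly independent, since the matrix $\langle Md_i,d_j\rangle$ is triangular with nonzero diagonal. Restrict to their span, and use the equivalent inner product defined by $(M+M^*)/2$. We may thus assume that the $d_i$ form a basis, that $\|x\|=1$, and that $M=I+\mathrm iV$ with $V=V^*$ and $\|V\|\le1$.

Write $a\otimes b$ for the map $v\mapsto\langle v,b\rangle a$, and put
$$Y=\sum_{i<j}d_i\otimes d_j+\sum_i\gamma_i\,d_i\otimes d_i,\qquad \gamma_i=\frac{\overline{\langle Md_i,d_i\rangle}}{2\|d_i\|^2}.$$
Here $|\gamma_i|\le1$ and $\operatorname{Re}\gamma_i=1/2$. Hence $Y=\frac12x\otimes x+\mathrm iU$ with $U=U^*$. The operator $YM$ is triangular in the basis $(d_i)$, and its eigenvalues are real:
$$\lambda_i=\gamma_i\langle Md_i,d_i\rangle\ge\|d_i\|^2/2.$$
It suffices to bound $\sum\lambda_i^2$ and $\|U\|$ by absolute constants.

Take a unit vector $v$, and let $U'=U\pm v\otimes v$. Let $\mu_j$ be the eigenvalues of $\mathrm iU'M$. If $y$ is an eigenvector for $\mu_j$, then $\mu_j\langle y,My\rangle=\mathrm i\langle U'My,My\rangle$ is purely imaginary. So (3.3) gives

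$$\operatorname{Re}\mu_j^2\le0. \tag{3.4}$$

For real $t$ we have $\|(M^{-1}+\mathrm itU')^{-1}\|\le2$, because $\operatorname{Re}M^{-1}\ge I/2$. Also $Y-\mathrm iU'$ has trace norm at most $3/2$. Therefore
$$R(t)=\frac{\prod(1+t\lambda_i)}{\prod(1+t\mu_j)}=\det\big(I+t(M^{-1}+\mathrm itU')^{-1}(Y-\mathrm iU')\big)$$
satisfies $|R(t)-1|\le\exp(3|t|)-1\le1/2$ for $|t|\le1/8$. In particular, every $\lambda_i$ is less than $8$. At $t=1/8$, (3.4) gives
$$\frac14\le|R(t)R(-t)|=\frac{\prod(1-t^2\lambda_i^2)}{\prod|1-t^2\mu_j^2|}\le\frac{\exp(-t^2\sum\lambda_i^2)}{\prod(1+t^4|\mu_j|^4)^{1/2}}.$$
Thus $\sum\lambda_i^2+\sum|\mu_j|^4\le C$.

Consequently, on a fixed real interval about zero, $\log R(t)$ differs from its cubic Taylor polynomial by at most $Ct^4$. Since $\log R$ is bounded there, so are the coefficients of that polynomial. The quadratic coefficient is $\frac12(\sum\mu_j^2-\sum\lambda_i^2)$. Hence $|\operatorname{tr}[(U'M)^2]|\le C$ for both choices of sign. Subtracting gives $|\langle MUMv,v\rangle|\le C$. This holds for every complex unit vector $v$, so $\|MUM\|\le C$, and therefore $\|U\|\le C$. □

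For a sequence $X_j$ in a finite-dimensional real space, put
$$X_{ij}=X_j-X_i,\qquad \mathbb X_{ij}=\sum_{i\le l<j}X_{il}\otimes X_{l,l+1}.$$
Call the sequence *tame* if $|X_{ij}|^2+|\mathbb X_{ij}|\le w(i,j)$ for some bounded $w$ that is superadditive, meaning $w(i,l)+w(l,j)\le w(i,j)$ for $i\le l\le j$. Such a $w$ satisfies $\sup_jw(i,j)\to0$ as $i\to\infty$. Tame sequences are discrete rough paths (Lyons, 1998), and part ii) below follows the argument of Davie (2008).

**Lemma 3.** *Let $X$ be tame.*

*i) If $(e_j)\in\ell^2$, then $X+e$ is tame.*

*ii) Let $U_j$ be a sequence in a finite-dimensional space with $U_{j+1}-U_j=f(U_j)X_{j,j+1}+\zeta_j$. If $f$ is smooth with compact support and $(\zeta_j)\in\ell^1$, then $U_j$ converges.*

**Proof.**

i) Add $\sum_{i\le l<j}(|e_l|^2+|e_{l+1}|^2)$ to $w(i,j)$. With sums over $i\le l<j$,
$$\sum e_{il}\otimes X_{l,l+1}=\sum e_l\otimes X_{l,l+1}-e_i\otimes X_{ij},$$
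$$\sum X_{il}\otimes e_{l,l+1}=X_{ij}\otimes e_j-\sum X_{l,l+1}\otimes e_{l+1}.$$
Both are $O(w(i,j))$ by Cauchy–Schwarz. So is the first sum with $e$ in place of $X$.

ii) Add $\sum_{i\le l<j}|\zeta_l|$ to $w(i,j)$. Define $f_2(U)(\xi\otimes\xi')=Df(U)[f(U)\xi]\,\xi'$ and
$$R_{ij}=U_j-U_i-\sum_{i\le l<j}\zeta_l-f(U_i)X_{ij}-f_2(U_i)\mathbb X_{ij}.$$
Then $R_{i,i+1}=0$, and for $i\le l\le j$,
$$R_{ij}-R_{il}-R_{lj}=\big(f(U_l)-f(U_i)-Df(U_i)[f(U_i)X_{il}]\big)X_{lj}+\big(f_2(U_l)-f_2(U_i)\big)\mathbb X_{lj}.$$
Write $w=w(i,j)$. If $|R_{il}|\le w\le1$, the right side is at most $C_1w^{3/2}$ in norm.

Choose $K\ge1$ with $2^{-1/2}K+2C_1\le K$. We show by induction on $j-i$ that $|R_{ij}|\le Kw^{3/2}$ whenever $w\le K^{-2}$. Let $l<j$ be the largest index with $w(i,l)\le w/2$. Then $w(l+1,j)\le w/2$. Applying the last display to $(i,l,j)$ and to $(l,l+1,j)$ gives
$$|R_{ij}|\le2K(w/2)^{3/2}+2C_1w^{3/2}\le Kw^{3/2}.$$
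So $|U_j-U_i|\le Cw(i,j)^{1/2}$ for large $i$, and $U$ is a Cauchy sequence. □

We return to the operators of Section 2. Let $M^\circ$ and $G^\circ$ be their compressions to $\mathbb H^\circ=\ker\Pi$. Lemma 1 applies to this pair too. Extend the corresponding $W^\circ$ by zero on $E$, and define
$$L(z)=\mathcal E^*(M-MW^\circ M)\mathcal E,\qquad \Phi(z)=\mathcal E^*(M-MW^\circ M)s^{(0)}.$$
Thus $L(z)$ acts on $E$, and $\Phi(z)\in E$. Put $r_j=1-2^{-j}$ for $j\ge1$. Let $\|\cdot\|_r$ be the $L^2$ norm for normalized arc length on $|z|=r$.

**Lemma 4.**

*i) $\Pi W|_E=L^{-1}$, $\ \Pi WMs^{(0)}=L^{-1}\Phi$, and*

$$\operatorname{Re}\langle We,e\rangle\ge C^{-1}\|\Pi e\|^2,\qquad e\in S_0. \tag{3.5}$$

*The functions $L$, $L^{-1}$ and $\Phi$ are bounded and have limits as $z\to1$. Moreover, $\|L'\|+\|\Phi'\|=o(|1-z|^{-1})$.*

*ii) If $k\le4$, or if the algorithm is symmetrized, then $(L(r_j),\Phi(r_j))$ is tame and*

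$$\sum_j2^{-j}\big(\|L'\|_{r_j}^2+\|\Phi'\|_{r_j}^2\big)<\infty. \tag{3.6}$$

**Proof.**

i) Write $Wa=\mathcal Ey+v$, where $y=\Pi Wa$ and $v\in\mathbb H^\circ$. Then $M\mathcal Ey+(M+\tau G)v=a$. Projecting on $\mathbb H^\circ$ gives $v=W^\circ(a-M\mathcal Ey)$. Applying $\mathcal E^*$ then gives $Ly=\mathcal E^*(I-MW^\circ)a$, which proves both identities. For $e\in S_0$ we have $\Pi e=\mathcal E^*MWe$, so (3.5) follows from Lemma 1(i).

Up to additive constants, the entries of $-L$ and $-\Phi$ have the form $\langle W^\circ a,b\rangle$, for finitely many real vectors $a,b\in\mathbb H^\circ$. Lemma 1 gives the remaining assertions.

ii) Let $N_j$ now refer to $G^\circ$. By (2.1),

$$\|v_0\|+\|v_1+\dots+v_k\|\le C2^{-j/2}\|v\|,\qquad v\in N_j. \tag{3.7}$$

We first find a real operator $\tilde M$ on $\mathbb H^\circ$ which satisfies (3.3) and

$$|\langle(M^\circ-\tilde M)v,v'\rangle|\le C2^{-j/2}\|v\|\|v'\|,\qquad v,v'\in N_j. \tag{3.8}$$

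In the symmetrized case take $\tilde M=I\oplus\alpha^{-1}M_1M_1^*$. In the cyclic case put $\tilde v_i=v_i-k^{-1}\sum_1^kv_l\in H$, and define
$$\langle\tilde Mv,v'\rangle=\tfrac12\langle v,v'\rangle+\tfrac12\sum_{i,l=1}^k\operatorname{sgn}(i-l)\langle\tilde v_l,\tilde v_i'\rangle.$$
Then (3.8) follows from (3.7) and the identity $2\cdot1_{l\le i}=1_{l=i}+1+\operatorname{sgn}(i-l)$.

Compress the matrix $(\operatorname{sgn}(i-l))$ to the vectors in $\mathbb C^k$ with sum zero. Summing a geometric series shows that $(\exp(2\pi\mathrm iml/k))_l$ is an eigenvector of the compression, with eigenvalue $-\mathrm i\cot(\pi m/k)$, for $0<m<k$. This is the Fourier proof of the isoperimetric inequality for polygons (Schoenberg, 1950). For $k\le4$ all these eigenvalues have modulus at most one, which is (3.3).

By (3.8), the Galerkin solutions for $M^\circ$ and for $\tilde M$ differ by $O(2^{-j/2})$, and the same holds for the adjoints. Lemma 2, applied to $\tilde M$ and $\tilde M^*$, therefore shows that the sequences $\beta,\beta^*$ belonging to $M^\circ$ lie in $\ell^4$. By Lemma 1(ii),
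$$\|\langle W^{\circ\prime}a,b\rangle\|_{r_j}^2\le C\sum_{i\le j}2^i(\beta_i\beta_i^*)^2,$$
and (3.6) follows.

From here on let $x_j,d_j,x_j^*$ refer to $\tilde M$. By Lemma 1(ii), $\langle W^\circ(r_j)a-x_j,b\rangle$ is in $\ell^2$. By Lemma 3(i), it remains to prove that the array $X_j=(\langle x_j(a),b\rangle)_{a,b}$ is tame.

For each $a$, maximize $\sum_l\|x_{i_l}-x_{i_{l+1}}\|^4$ over the partitions $i=i_0<\dots<i_m=j$. Do the same with $x^*$ for each $b$. Let $w(i,j)$ be the sum of these maxima. It is superadditive. It is bounded because the increments along any partition satisfy the hypothesis of Lemma 2.

For $i\le l<j$, the Galerkin relations give

$$\langle d_l,b\rangle=\langle d_l,\tilde M^*(x_i^*-x_j^*)\rangle. \tag{3.9}$$

Hence $|\langle x_i-x_j,b\rangle|\le C\|x_i-x_j\|\|x_i^*-x_j^*\|$, and so $|X_{ij}|^2\le Cw(i,j)$. In particular, $\sum_{i\le l<j}|\langle d_l,b\rangle|^2\le Cw(i,j)$. The entries of $\mathbb X_{ij}$ are
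$$\sum_{i\le l<m<j}\langle d_l(a),b\rangle\overline{\langle d_m(a'),b'\rangle}.$$
For $a=a'$, use (3.9) to replace $b$ and $b'$. The second inequality of Lemma 2 then bounds this sum by $Cw(i,j)$. The same argument applies to the vectors $a\pm a'$ and $a\pm\mathrm ia'$, so polarization gives the general case. □

Now introduce the generating functions
$$\hat s(z)=s^{(0)}+\sum_{n\ge1}\Delta s^{(n)}z^n=(1-z)\sum_{n\ge0}s^{(n)}z^n,\qquad p(z)=\sum_{n\ge1}\delta_n\theta_nz^n.$$
Let $g$ be the $S_0$-component of $\hat s$. By (2.3), (2.2) and Lemmas 1(i) and 4(i),

$$\hat s=W(Ms^{(0)}+p),\qquad L\,\Pi g=\Phi+\Pi p+O(|1-z|^{1/2}\|p\|). \tag{3.10}$$

Let $B_j=\{n:2^j<n\le2^{j+1}\}$ and $\omega_j=\sum_{n\in B_j}(|\delta_n|+\|\Delta\theta_n\|)$. In Lemmas 5–7 the hypotheses of Proposition 1 are in force.

**Lemma 5.**

*i) $\omega_j\le C2^{-j/2}(\|L'\|_{r_j}+\|\Phi'\|_{r_j}+j^2)$ for $j\ge1$, and the right side tends to zero.*

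*ii) $\sum_{n\in B_j}\|\Delta s^{(n)}\|^2=o(2^{-j})$.*

**Proof.**

i) Let $r=r_j$ with $j$ large. We have $\hat s'=Wp'+h$, where $h=W'(Ms^{(0)}+p)$. Let $h_0$ be the $S_0$-component of $h$. Then $\|g'\|_r\le C\|p'\|_r+\|h_0\|_r$, and (3.5) gives
$$C^{-1}\|\Pi p'\|_r^2\le\langle g',p'\rangle_r+\|h_0\|_r\|p'\|_r.$$
Since $\Pi_\perp\theta_n\to0$, Parseval's identity gives $\|p'\|_r^2\le2\|\Pi p'\|_r^2+C$. Since $\|\theta_n\|=1$ and $\delta_n\to0$, for every $\eta>0$ we have
$$\langle g',p'\rangle_r=\tfrac12\sum n^2r^{2n-2}\delta_n\|\Delta\theta_n\|^2\le\eta\|g'\|_r^2+C_\eta.$$
Taking $\eta$ small, we obtain

$$\|p'\|_r+\|g'\|_r\le C(1+\|h_0\|_r). \tag{3.11}$$

Next, $\|g(r)\|\le1$, and $\|p(r)\|\le C(1-r)^{-1/2}$ because $\sum\delta_n^2<\infty$. So (3.10) shows that $\Pi p(r)$ is bounded. Decompose

$$h=W'\big(Ms^{(0)}+\Pi p(r)\big)+W'\Pi\big(p(z)-p(r)\big)+W'\Pi_\perp p(z). \tag{3.12}$$

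By (2.2) and Lemma 1(i), $\|\Pi_\perp W'\|+\|W'\Pi_\perp\|\le C|1-z|^{-1/2}$. Together with Lemma 4(i), this gives, on $|z|=r$,
$$\|h_0\|\le C(\|L'\|+\|\Phi'\|)+C\|L'\|\,\|\Pi p(z)-\Pi p(r)\|+C|1-z|^{-1/2}(1+\|p(z)\|).$$

For the second term, Hardy's inequality in the variable $\arg z$ gives

$$\big\|(p(z)-p(r))/(1-z)\big\|_r\le C\|p'\|_r. \tag{3.13}$$

Also $\|L'\|\le\eta|1-z|^{-1}+C_\eta$ and $\|p\|_r\le C$. So the second term has $L^2$ norm at most $C\eta\|p'\|_r+C_\eta$.

For the third term, split the series for $p$ at $n=j^2$ and apply Cauchy–Schwarz to each part. This gives

$$\sup_{|z|=r}\|p(z)\|\le Cj+\|p'\|_r/j. \tag{3.14}$$

Since $\||1-z|^{-1/2}\|_r\le Cj^{1/2}$, the third term has $L^2$ norm at most $Cj^{3/2}+Cj^{-1/2}\|p'\|_r$. For small $\eta$ and large $j$, the terms containing $p'$ can be absorbed in (3.11). Thus

$$\|p'\|_r+\|g'\|_r\le C(\|L'\|_r+\|\Phi'\|_r+j^2)=o(2^{j/2}), \tag{3.15}$$

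where the last step uses Lemma 4(i). Parseval's identity and Cauchy–Schwarz give $\omega_j\le C2^{-j/2}(\|p'\|_r+\|g'\|_r)$, which proves i).

ii) The vector $Ms^{(0)}+\Pi p(r)$ stays in a bounded subset of a finite-dimensional space. By Lemma 1(ii), the first term of (3.12) therefore has $L^2$ norm $o(2^{j/2})$. So do the other two, by Lemma 1(i) and (3.13)–(3.15). Hence $\|\hat s'\|_r=o(2^{j/2})$, and Parseval's identity gives ii). □

We shall compare power series with their partial sums. Since $1-r_j^n\le n2^{-j}$ and $r_j^n\le2^j/n$, any $f=\sum f_nz^n$ satisfies

$$\Big\|f(r_j)-\sum_{n\le2^j}f_n\Big\|\le2^{-j}\|f_1\|+2\sum_{i\ge0}2^{-|i-j|}\sum_{n\in B_i}\|f_n\|. \tag{3.16}$$

**Lemma 6.** *Part i) of the theorem holds, and $p(r_j)$ is bounded. If $\theta_{2^j}$ converges, then so does $s^{(n)}$.*

**Proof.** By Lemma 5(ii), $\sum_{n\in B_j}\|\Delta s^{(n)}\|\to0$. So (3.16) gives
$$\max_{n\in B_j}\|s^{(n)}-\hat s(r_j)\|\to0.$$
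Since $\omega_j\to0$, we have $\|p(r_j)\|=O(j)$. Hence $G^{1/2}\hat s(r_j)\to0$, by (3.10) and Lemma 1(i). It follows that $c_n\to c_*$. Proposition 1(ii) and Lemma 5(ii) now give $c_n-c_*=o(1/n)$.

By (2.2), $\|\Pi_\perp\theta_n\|=O(n^{-1/2})$. So $\sum|\delta_n|\|\Pi_\perp\theta_n\|<\infty$, and $\Pi_\perp p(r_j)$ converges. We saw that $\Pi p(r_j)$ is bounded in $E$, and $W(r_j)$ converges strongly by Lemma 1(ii). Therefore $\hat s(r_j)$, and with it $s^{(n)}$, is relatively compact. Its limit points attain $c_*$.

If $\theta_{2^j}$ converges, so does $g(r_j)$, by (3.16). By (3.10), $\Pi p(r_j)$ converges, and then so does $\hat s(r_j)$. □

Put $y_j=\Pi\theta_{2^j}$ and $L_j=L(r_j)$. Let $\nabla$ denote the forward difference in $j$.

**Lemma 7.**

*i) Suppose (3.6) holds. Then the sequences $\nabla y_j$ and $\int_{r_j}^{r_{j+1}}\|L'(r)\|\,dr$ are in $\ell^2$. There are real $\mu_j$, and $\Psi_j\in E$ with $(\Psi_j-\Phi(r_j))\in\ell^2$, such that both sequences*

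$$L_j\nabla y_j+(\nabla L_j)y_j-\nabla\Psi_j-\mu_jy_j\qquad\text{and}\qquad\langle y_j,\nabla y_j\rangle \tag{3.17}$$

*are in $\ell^1$.*

*ii) Part ii) of the theorem holds.*

**Proof.**

i) By Lemma 5(i), $\omega\in\ell^2$, and $\|\nabla y_j\|\le\omega_j$. For $r\le r_{j+1}$, Cauchy–Schwarz gives $\|L'(r)\|\le C2^{j/2}\|L'\|_{r_{j+2}}$. This proves the first claim.

Put
$$Z_j=\sum_{n\le2^j}\delta_n\Pi\theta_n,\qquad \Psi_j=L_jy_j-Z_j,\qquad \mu_j=\sum_{n\in B_j}\delta_n.$$
By (3.10) and (3.16), $(\Psi_j-\Phi(r_j))\in\ell^2$. Also $\nabla Z_j=\mu_jy_j+O(\omega_j^2)$, and $(\nabla L_j\nabla y_j)\in\ell^1$. So the first sequence in (3.17) is summable. The second is summable because
$$2\langle y_j,\nabla y_j\rangle=\nabla(\|y_j\|^2)-\|\nabla y_j\|^2\qquad\text{and}\qquad 1-\|y_j\|^2=O(2^{-j}).$$

ii) If $\dim E=1$, then $\theta_n$ converges, since it approaches a two-point set and $\Delta\theta_n\to0$.

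In the other cases (3.6) holds, and $X_j=(L_j,\Psi_j)$ is tame, by Lemmas 4(ii) and 3(i). Put $\xi_j=L_j^{-1}(\nabla\Psi_j-(\nabla L_j)y_j)$. For large $j$, (3.5) gives $\langle L_j^{-1}y_j,y_j\rangle\ge C^{-1}$. We can therefore eliminate $\mu_j$ from (3.17), and obtain
$$\nabla y_j=\xi_j-\frac{\langle\xi_j,y_j\rangle}{\langle L_j^{-1}y_j,y_j\rangle}L_j^{-1}y_j+\zeta_j,\qquad(\zeta_j)\in\ell^1.$$
Up to an $\ell^1$ error, the increment of $U_j=(y_j,L_j)$ is thus linear in $\nabla X_j$. Its coefficient is a smooth function of $U_j$ near the compact closure of a tail of the sequence. After a smooth cutoff, Lemma 3(ii) shows that $y_j$ converges. Hence $\theta_{2^j}$ converges. In all cases Lemma 6 completes the proof. □

For the example, fix $k\ge5$ and put $\psi=\pi/2-\pi/k$. For $\lambda\ge1$ and a complex path $\chi$, write
$$I_\lambda(\chi)=\int\frac{d\operatorname{Im}\chi}{\lambda+\operatorname{Re}\chi}.$$
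The next construction combines a Toeplitz form with a lacunary diagonal operator. This device goes back to McIntosh's (1972) counterexample to Kato's square root problem.

**Lemma 8.** *Given $\lambda\ge1$ and $\eta>0$, there are a finite-dimensional complex Hilbert space $\mathcal X$, an operator $A$ on it, and a vector $b$, with the following properties. For $x\ne0$, $\langle Ax,x\rangle$ lies in the open sector $|\arg z|<\psi$. The path $\chi(v)=\langle(v+A)^{-1}b,b\rangle$, $0\le v\le\infty$, satisfies*

$$|\chi(0)|<\eta,\qquad |I_\lambda(\chi)|>1/\eta,\qquad\text{and}\quad\int_0^\infty t\,|\langle\exp(-tA)b,b\rangle|^2dt<\eta^2. \tag{3.18}$$

**Proof.** Since $k\ge5$, we can choose $\gamma$ with $1/2<\gamma<1-2/k$. For an integer $m\ge2$ let
$$F(z)=\Big(\frac{1+z^m}{1-z^m}\Big)^\gamma=\sum_{n\ge0}F_nz^n,\qquad(\Gamma x)_l=\sum_{n\ge0}F_nx_{l+n}.$$
The function $F$ belongs to the Hardy class $H^1$, so the $F_n$ are bounded. For finitely supported $x\ne0$,
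$$\langle\Gamma x,x\rangle=\frac1{2\pi}\int_{-\pi}^{\pi} F(e^{\mathrm it})\Big|\sum_lx_le^{-\mathrm ilt}\Big|^2dt.$$
This number has positive real part, and its argument is at most $\gamma\pi/2<\psi$ in modulus.

For small $\varepsilon>0$ put
$$q=(1-\varepsilon)^{1/2},\qquad\zeta=e^{\mathrm i\pi/m},\qquad K=F(q)=1/F(q\zeta),\qquad\kappa=\eta\varepsilon^{-1/2}/K.$$
As $\varepsilon\to0$, $K$ has order $\varepsilon^{-\gamma}$. Since $\gamma>1/2$, it follows that $\kappa\to0$. Take
$$x_l=(\kappa\varepsilon)^{1/2}q^l(K^{-1/2}+K^{1/2}\zeta^l),\qquad l\ge0.$$
Geometric sequences are eigenvectors of $\Gamma$. So, with $\varrho=q^2\zeta$,
$$\nu_l:=x_l\overline{(\Gamma x)_l}=\kappa\varepsilon q^{2l}(2+K^{-1}\bar\zeta^{\,l})+\eta\varepsilon^{1/2}\varrho^l.$$
As $\varepsilon\to0$, we have $\sum\nu_l\to0$ and $\sum|\nu_l|^2\to\eta^2/2$.

Let $\chi_0$ be the polygon with successive vertices $\sum_{n\ge l}\nu_n$, $l=0,1,\dots$. It is the sum of two paths. The first, $\chi_1$, has length at most $3\kappa$ and ends at zero. The second, $\chi_2$, is the spiral polygon with vertices $\eta\varepsilon^{1/2}\varrho^l/(1-\varrho)$. For fixed $m$, $\chi_2$ has modulus $O(\varepsilon^{1/2})$ and length $O(\varepsilon^{-1/2})$. Now
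$$\frac1{\lambda+\operatorname{Re}\chi_0}=\frac1{\lambda+\operatorname{Re}\chi_1}-\frac{\operatorname{Re}\chi_2}{\lambda^2}+o(\varepsilon^{1/2}).$$
The contribution of $d\operatorname{Im}\chi_1$ to $I_\lambda(\chi_0)$ is $O(\kappa)$. The integral of the first term on the right against $d\operatorname{Im}\chi_2$ is $O(\varepsilon^{1/2})$, by parts. Finally,
$$\int\operatorname{Re}\chi_2\,d\operatorname{Im}\chi_2=\frac{\operatorname{Im}\varrho}{2|1-\varrho|^2}\sum_l\eta^2\varepsilon q^{4l}+O(\varepsilon)\longrightarrow\frac{\eta^2}8\cot\frac\pi{2m}.$$
Choosing first $m$ large and then $\varepsilon$ small, we obtain

$$\Big|\sum\nu_l\Big|<\eta,\qquad|I_\lambda(\chi_0)|>1/\eta,\qquad\sum|\nu_l|^2<\eta^2. \tag{3.19}$$

Truncating $x$ to $0\le l\le N$ changes $(\nu_l)$ arbitrarily little in $\ell^1$ when $N$ is large. So we may keep (3.19) with $x\in\mathcal X=\mathbb C^{N+1}$ and with $\Gamma$ replaced by its finite section.

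For large $R$ let $A=\operatorname{diag}(R^l)$, and give $\mathcal X$ the inner product
$$\langle y,y'\rangle_R=\int_0^\infty\langle(\Gamma+\Gamma^*)\exp(-tA)y,\exp(-tA)y'\rangle\,dt.$$
The form $\langle Ay,y'\rangle_R$ has matrix $\Gamma^R_{ln}=(\Gamma+\Gamma^*)_{ln}R^n/(R^l+R^n)$. This tends to $\Gamma$ as $R\to\infty$, so the sector condition holds for large $R$.

Take $b=Ax$, and put $\nu_l^R=x_l\overline{(\Gamma^Rx)_l}$, so that $\nu_l^R\to\nu_l$. Then
$$\chi(v)=\sum_l\nu_l^R\frac{R^l}{v+R^l},\qquad\langle\exp(-tA)b,b\rangle_R=\sum_l\nu_l^RR^l\exp(-tR^l).$$
As $R\to\infty$, $\chi(0)\to\sum\nu_l$, and the integral in (3.18) tends to $\frac14\sum|\nu_l|^2$. Also $I_\lambda(\chi)\to I_\lambda(\chi_0)$. To see this, substitute $v=R^lv'$ in the $l$-th term of $d\operatorname{Im}\chi$, and use dominated convergence, noting that $\operatorname{Re}\chi\ge0$. Thus (3.19) gives (3.18). □

Given complex subspaces $S_1,\dots,S_k$ and a vector $\xi$, put
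$$t_n=\langle T^n\xi,\xi\rangle,\qquad\Lambda(z)=\sum_{n\ge0}t_nz^n,\qquad[\Lambda]^2=\sum_{n\ge0}(n+1)|t_n|^2.$$
Since $T$ is a contraction, $\operatorname{Re}\Lambda\ge0$. Under orthogonal direct sums the functions $\Lambda$ add.

**Lemma 9.** *There are closed subspaces $S_1,\dots,S_k$ of a separable complex Hilbert space, and a vector $\xi\in S_1+\dots+S_k$, such that $[\Lambda]<\infty$, $\operatorname{Re}\Lambda\ge1$, and*
$$J(r)=\int_0^r\frac{\operatorname{Im}\Lambda'(t)}{\operatorname{Re}\Lambda(t)}\,dt$$
*is unbounded on $[0,1)$.*

**Proof.** We first turn the data of Lemma 8 into a finite-dimensional block. By the sector condition, $A=e^{\mathrm i\psi}U_++e^{-\mathrm i\psi}U_-$ with $U_\pm\ge0$. Let $\varpi=e^{2\pi\mathrm i/k}$. For small $h>0$ put $h'=h/(2k\sin(\pi/k))$, and define isometries $V_l:\mathcal X\to\mathcal X^3$ by
$$V_lx=\big(y,\ \varpi^l(h'U_+)^{1/2}y,\ \varpi^{-l}(h'U_-)^{1/2}y\big),\qquad y=(I+h'U_++h'U_-)^{-1/2}x.$$
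Let $S_l$ be the orthogonal complement of the range of $V_l$, so that $I-P_l=V_lV_l^*$.

Since $1-\bar\varpi=2\sin(\pi/k)e^{\mathrm i\psi}$, we have $V_l^*V_{l-1}=I-hA/k+O(h^2)$. Also $V_k=V_0$. Hence
$$TV_0=V_0(I-hA_h),\qquad A_h\to A\ \text{ as } h\to0.$$
Take $\xi_h=h^{1/2}V_0b$, and let $\Lambda_h$ be its function. Its coefficients $h\langle(I-hA_h)^nb,b\rangle$ are bounded by $Ch(1-h/C)^n$. Dominated convergence gives, for $v\ge0$,

$$\Lambda_h(1-hv)\to\chi(v),\qquad-h\Lambda_h'(1-hv)\to\chi'(v), \tag{3.20}$$

with $h|\Lambda_h'(1-hv)|\le C(1+v)^{-2}$ for $v\le1/h$. Likewise, $[\Lambda_h]^2$ tends to the integral in (3.18). So $[\Lambda_h]<\eta$ and $|\Lambda_h(1)|<\eta$ for small $h$. On compact subsets of $[0,1)$, both $\Lambda_h$ and $\Lambda_h'$ tend uniformly to zero.

Put $x=h^{-1/2}V_0A_h^{-1}b$, so that $\xi_h=(I-T)x$. Then $\xi_h=\sum_l\phi_l$, where $\phi_l=P_l(I-P_{l-1})\cdots(I-P_1)x\in S_l$. Moreover,

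$$\sum_l\|\phi_l\|^2=\|x\|^2-\|Tx\|^2\le2\operatorname{Re}\langle x,\xi_h\rangle=2\operatorname{Re}\Lambda_h(1)<2\eta. \tag{3.21}$$

Now build a direct sum. Begin with the block $S_1=\dots=S_k=\mathbb C$, $\xi=1$, whose function is the constant $1$. Let $\Lambda^{(m)}$ and $J^{(m)}$ refer to the sum after $m$ further blocks have been added. At stage $m$ add a block as above, with $\lambda=\operatorname{Re}\Lambda^{(m-1)}(1)$ and $\eta\le2^{-m}$. By (3.20) and dominated convergence, as $h\to0$,
$$J^{(m)}(1)\to J^{(m-1)}(1)-I_\lambda(\chi),\qquad J^{(m)}(r)\to J^{(m-1)}(r)\quad(r<1).$$
Choose $\eta$, and then $h$, so small that $|J^{(m)}(1)|>m$ and that $|J^{(m)}-J^{(m-1)}|<2^{-m}$ at the previously chosen points $r^{(1)},\dots,r^{(m-1)}$. Then choose $r^{(m)}<1$ with $|J^{(m)}(r^{(m)})|>m$.

By (3.21), the infinite direct sum of the block vectors belongs to $S_1+\dots+S_k$. The $\Lambda^{(m)}$ converge to its function $\Lambda$ in the norm $[\,\cdot\,]$. They therefore converge locally uniformly, together with their derivatives. Hence $|J(r^{(m)})|\ge m-1$ for all $m$. □

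**Lemma 10.** *Regard the space of Lemma 9 as a real Hilbert space, and let $S_0=\mathbb C\xi$. These subspaces satisfy part iii) of the theorem.*

**Proof.** Since $S_0\subset S$, we have $Q=I$, $E=S_0$ and $\sigma_1=0$, and A1 and A2′ hold. A standard start has $c_0=\|T\theta_0\|^2<1$, because $\theta_0$ is not orthogonal to $S$. It also satisfies $Ms^{(0)}=\theta_0$. By Lemma 4(i), $\Phi$ is the constant $\theta_0$.

To identify $L$, take $e\in S_0$, $s=W(z)e$ and $x=\tau\sum_0^ks_i$. The rows of the equation $(M+\tau G)s=e$ read
$$s_0+P_0x=e,\qquad P_i(x+s_0+\dots+s_i)=0\quad(i\ge1).$$
The rows $i\ge1$ give $x+\sum_0^ks_i=T(x+s_0)$, and hence $x=zT(x+s_0)$. Therefore $e=P_0(I-zT)^{-1}s_0$. Since $s_0=L^{-1}e$, we get
$$L(z)=\sum_nz^nP_0T^n|_{S_0}.$$
Identify $S_0$ isometrically with $\mathbb C$. The $n$-th coefficient of $L$ is then multiplication by $t_n/\|\xi\|^2$. Since $\sum_j2^{-j}r_j^{2n-2}\le C/n$, the condition $[\Lambda]<\infty$ implies (3.6). So Lemma 7(i) applies, with $L_j=\Lambda(r_j)/\|\xi\|^2$.

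Write $y_{j+1}=y_j\exp(\mathrm i\varphi_j)$ with $|\varphi_j|\le\pi$, and put $e_j=\Psi_j-\theta_0$. Both $(\varphi_j)$ and $(e_j)$ are in $\ell^2$. Multiply the first sequence in (3.17) by $\bar y_j$ and take imaginary parts. This removes $\mu_j$, and gives
$$\varphi_j=-\frac{\operatorname{Im}\nabla L_j}{\operatorname{Re}L_j}+\frac{\operatorname{Im}(\bar y_j\nabla e_j)}{\operatorname{Re}L_j}+\zeta_j,\qquad(\zeta_j)\in\ell^1.$$
The middle terms form a convergent series. This follows by summation by parts, because $\bar y_j/\operatorname{Re}L_j$ is bounded and has increments in $\ell^2$. The first term differs from $J(r_j)-J(r_{j+1})$ by at most $C\big(\int_{r_j}^{r_{j+1}}\|L'\|\,dr\big)^2$, which is summable. Therefore
$$\sum_{i<j}\varphi_i+J(r_j)\quad\text{converges.}$$
The oscillation of $J$ on $[r_j,r_{j+1}]$ tends to zero, so $J(r_j)$ is unbounded by Lemma 9. The argument of $y_j=\theta_{2^j}$ is thus unbounded, while its increments tend to zero. Every point of the unit circle of $S_0$ is therefore a limit point. □
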